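# A WEDIN THEOREM FOR LINEAR INEQUALITIES AND LINEAR PROGRAMS, WITH A POLYNOMIAL-TIME SOLUTION RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule is given that assigns one solution to each consistent system of linear inequalities and equalities. For two consistent systems of the same format, the Euclidean distance between the assigned solutions is at most an absolute constant, times the larger of their two Hoffman constants, times the size of the perturbation. Both the matrix and the right-hand side may change. The change in the matrix is measured in the spectral norm and weighted by the norm of the solutions. This extends Wedin's bound for the pseudoinverse.

Given only rational approximate data, which may be inconsistent, and bounds on their errors, the assigned solution can be recovered in polynomial time. Apart from a prescribed tolerance, the error obeys a bound of the same form. That bound involves only the Hoffman constant of the exact system, which need not be known. Both results apply to the optimality conditions of any solvable linear program, degenerate or not. The perturbation bound also extends to continuously differentiable convex conic systems with nonlinear error bounds.

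AMS Subject Classifications: 15A39, 90C05, 90C31, 65F35

Key Words: Linear inequalities, condition number, pseudoinverse, linear programming, inexact data

## SIGNIFICANCE AND EXPLANATION

The condition number of a system of linear equations has two uses. It turns a residual into an error estimate, and it bounds the movement of the solution when the data change. Inequalities usually have many solutions, so the second use depends on which one is chosen. The customary choice, the solution of least norm, can be arbitrarily sensitive even for well-conditioned systems. For consistent systems and Euclidean norms we give a computable choice whose sensitivity is governed by the condition numbers, with no factor depending on the size of the problem.

## 1. Introduction

Consider two consistent systems of linear equations

$$Ex=g,\qquad \tilde Ex=\tilde g \tag{1}$$

whose matrices have the same size and arbitrary ranks. It follows from Wedin's perturbation theory [19] that the pseudoinverse solutions satisfy, in Euclidean norms,

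$$\|\tilde E^+\tilde g-E^+g\|\le 2\max\{\|E^+\|,\|\tilde E^+\|\}\,\big(\|\tilde g-g\|+\|\tilde E-E\|\,\|E^+g\|\big). \tag{2}$$

Our aim is a bound of the same kind for the system

$$Ax\le b,\qquad Cx=d. \tag{3}$$

Write $G=\binom AC$ and $c=\binom bd$, let $S$ be the solution set, and let $r(y)=\|(Ay-b)_+,\,Cy-d\|$ be the residual. If $S$ is nonempty, Hoffman's theorem [6] gives a least number $\mu$ such that

$$\operatorname{dist}(y,S)\le\mu\,r(y)\quad\text{for all }y. \tag{4}$$

We call $\mu$ the Hoffman constant of the system. Mangasarian [10] gave an explicit upper bound for it that is independent of $c$, interpreted that bound as the norm of an inverse, and multiplied it by $\|G\|$ to define a condition number. Our estimates use $\mu$ itself, and so they also hold with his bound.

We construct a solution $p(G,c)$ of every consistent system (3) such that

$$\|p(\tilde G,\tilde c)-p(G,c)\|\le 252\max\{\mu,\tilde\mu\}\,\big(\|\tilde c-c\|+R\,\|\tilde G-G\|\big), \tag{5}$$

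where $R$ is the larger of the distances from the origin to the two solution sets (Corollary 1). This comes from a theorem on convex conic systems, in which one rule inherits whatever concave error bound the two systems share (Theorem 1). We then show that $p(G,c)$ can be recovered from inexact data in polynomial time, with a bound involving $\mu$ alone (Theorem 2). The algorithm is told the error levels but not $\mu$, and the system it sees may be inconsistent. Section 3 treats linear programs. We use only Euclidean norms, and have not tried to optimize the constants.

The classical perturbation theory of (3) and of linear programs bounds distances to solution *sets* [6, 14, 15]; see [2, 12] for sharp constants. Bounds on the distance between sets cannot by themselves yield (5). The Steiner point of a convex body in $R^n$ is Lipschitz in the Hausdorff distance with a constant of order $\sqrt n$, and no selection has a constant of smaller order [1, 13]. Selection theorems that do not depend on the dimension give calmness at a point [4] or on a dense set [11]. Tikhonov's treatment of linear programs with inexact data [18] aims at the solution of least norm, for which (5) fails with any constant, already in two variables (Section 3). We know of no published rule, efficient or otherwise, that satisfies (5).

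The construction uses proximal steps [16], each taken for a system relaxed by the multipliers of the steps still to come. The iterates therefore run forward while the relaxations run backward, and the effects of a perturbation telescope instead of accumulating. A similar cancellation underlies the uniqueness proof of Lasry and Lions for forward-backward systems [8]. The algorithm also borrows the conversion of a monotone complementarity problem into a convex program [3], the discrepancy principle [18], and Lepskii's stopping rule [9].

Our notation is as follows. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The superscript $T$ denotes the transpose, $x_+$ has components $\max\{x_i,0\}$, and $\nabla f$ is the Jacobian of $f$. Balls are closed. A tilde marks objects that belong to the perturbed system. Polynomial time means deterministic time polynomial in the bit length of the input.

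## 2. A Stable Solution of a System of Inequalities and Equalities

Fix a closed convex cone $Q\subset R^l$, and let $W=\{w\mid w^Ts\le0\text{ for all }s\in Q\}$ be its polar. Then

$$\operatorname{dist}(s,Q)=\max\{w^Ts\mid w\in W,\ \|w\|\le1\}. \tag{6}$$

Call $f:R^n\to R^l$ *admissible* if it is continuously differentiable and $w^Tf$ is convex for every $w\in W$. Put

$$S=\{y\mid f(y)\in Q\},\qquad r(y)=\operatorname{dist}(f(y),Q).$$

The function $r$ is convex and $S$ is closed and convex. Call $f$ *consistent* if $S$ is nonempty. System (3) is the case $f(y)=Gy-c$ with $Q=R^m_-\times\{0\}$.

An *error bound* for a consistent $f$ on a set $B$ is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nonincreasing for $t>0$ and $\operatorname{dist}(y,S)\le\omega(r(y))$ on $B$. For every $\delta>0$ such a function satisfies

$$\omega(t)\le\omega(\delta)\max\{1,t/\delta\}. \tag{7}$$

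**Theorem 1.** There is a rule that assigns to each $x\in R^n$ and each consistent admissible $f$ a point $p(x,f)\in S$, with the following properties.

(i) $\|p(x,f)-x\|\le2\operatorname{dist}(x,S)$ and $\|p(x,f)-p(x',f)\|\le9\|x-x'\|$.

(ii) Let $f$ and $\tilde f$ be consistent and admissible, and put $\psi=\tilde f-f$. Let $R=\max\{\operatorname{dist}(x,S),\operatorname{dist}(x,\tilde S)\}$, and let $B$ be the ball of radius $16R$ about $x$. Suppose that $\delta>0$ satisfies

$$\|\psi(x)\|+R\max_B\|\nabla\psi\|\le\delta, \tag{8}$$

and that $\omega$ is an error bound on $B$ for both $f$ and $\tilde f$. Then

$$\|p(x,\tilde f)-p(x,f)\|\le252\,\omega(\delta). \tag{9}$$

**Remark 1.** The rule does not depend on $\omega$ or $\delta$. The same rule therefore turns Hoffman's bound into a Lipschitz estimate, and Sturm's bound for linear matrix inequalities [17] into a Hölder estimate with the same exponent. No constraint qualification is assumed.

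We need a construction and three lemmas. Fix $L>0$, $\sigma>0$ and an integer $N\ge1$, and put

$$\rho_t=2^{1-t}\sigma,\qquad W_t=\{w\in W\mid\|w\|\le\rho_t\}.$$

A *chain* of length $N$ for $f$ from $x_0$ is a sequence $(x_t,w_t)$, $t=1,\dots,N$, such that

$$\begin{aligned}
&u_t:=x_{t-1}-x_t=L\,\nabla f(x_t)^Tw_t,\\
&y_t:=w_t+\dots+w_N,\qquad s_t:=Lf(x_t)-y_t,\\
&w_t\ \text{maximizes}\ w^Ts_t\ \text{over}\ W_t .
\end{aligned} \tag{10}$$

We call $x_N$ the end point and set $y_{N+1}=0$. For every $z$,

$$\begin{aligned}
2u_t^T(x_t-z)&=\|x_{t-1}-z\|^2-\|x_t-z\|^2-\|u_t\|^2,\\
2w_t^Ty_t&=\|y_t\|^2-\|y_{t+1}\|^2+\|w_t\|^2 .
\end{aligned} \tag{11}$$

These identities also hold for the difference of two chains.

**Lemma 1.** Let $f$ and $\tilde f$ be admissible, not necessarily consistent, and let $\psi=\tilde f-f$.

(a) There is exactly one chain of length $N$ for $f$ from each $x_0$. The map $x_0\mapsto x_N$ is nonexpansive.

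(b) The chains for $f$ and $\tilde f$ from the same point satisfy

$$\frac{\|\tilde x_N-x_N\|^2}{L^2}\le\|\psi(x_N)\|^2+\sum_{t=1}^N\|\psi(x_t)-\psi(x_N)\|^2+\sum_{t=1}^N\Big\|\sum_{i=t}^N\nabla\psi(x_i)^Tw_i\Big\|^2. \tag{12}$$

**Proof.** Given $w=(w_1,\dots,w_N)\in\prod W_t$, the first line of (10) says that $x_t$ is the unique minimizer of the strongly convex function $\frac12\|y-x_{t-1}\|^2+Lw_t^Tf(y)$. Hence $s=(s_1,\dots,s_N)$ is a continuous function of $w$. By Brouwer's theorem, some $w$ equals the projection of $w+s(w)$ on $\prod W_t$. This is the last line of (10), so a chain exists.

Now take chains for $f$ and $\tilde f$ from arbitrary points. Write $\Delta x_t=\tilde x_t-x_t$, and similarly for the other variables. Put $v_t=L\nabla\psi(x_t)^Tw_t$. Since $w_t$ and $\tilde w_t$ are maximizers over the same set,

$$0\le\Delta w_t^T\Delta s_t=L\,\Delta w_t^T\big(\tilde f(\tilde x_t)-\tilde f(x_t)\big)+L\,\Delta w_t^T\psi(x_t)-\Delta w_t^T\Delta y_t .$$

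The convexity of $\tilde w_t^T\tilde f$ and of $w_t^T\tilde f$ gives

$$L\tilde w_t^T\big(\tilde f(\tilde x_t)-\tilde f(x_t)\big)\le\tilde u_t^T\Delta x_t,\qquad
Lw_t^T\big(\tilde f(\tilde x_t)-\tilde f(x_t)\big)\ge(u_t+v_t)^T\Delta x_t .$$

Substitute these bounds, sum over $t$, and use (11). The result is

$$\begin{aligned}
\|\Delta x_N\|^2+\|\Delta y_1\|^2&+\sum_t\big(\|\Delta u_t\|^2+\|\Delta w_t\|^2\big)\\
&\le\|\Delta x_0\|^2-2\sum_tv_t^T\Delta x_t+2L\sum_t\Delta w_t^T\psi(x_t).
\end{aligned} \tag{13}$$

With $\psi=0$ this proves the rest of (a).

If $\Delta x_0=0$, then $\Delta x_t=-\sum_{i\le t}\Delta u_i$, and the right side of (13) equals

$$2\sum_t\Delta u_t^T\sum_{i\ge t}v_i+2L\,\Delta y_1^T\psi(x_N)+2L\sum_t\Delta w_t^T\big(\psi(x_t)-\psi(x_N)\big).$$

Apply $2\alpha^T\beta\le\|\alpha\|^2+\|\beta\|^2$ to each term. The squares of $\Delta u_t$, $\Delta y_1$ and $\Delta w_t$ cancel against the left side of (13), which leaves (12). □

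**Lemma 2.** Let $f$ be consistent and admissible. For a chain of length $N$ put $a_t=\operatorname{dist}(x_t,S)$.

(a) $\|x_N-z\|\le\|x_0-z\|$ for every $z\in S$.

(b) $\sum_t2^{t-1}\|u_t\|^2\le a_0^2+2\sigma^2$.

(c) As $N\to\infty$ the end points converge to a point $\Phi(x_0)$, and

$$\|x_N-\Phi(x_0)\|\le10\max\{\sigma,a_0\}\,2^{-N/2}.$$

(d) Let $\eta\ge0$. If $a_0\le\sigma$ and $a_t\le\max\{\eta,\frac L2r(x_t)\}$ for $t=1,\dots,N$, then $a_N\le\max\{\eta,2^{-N}\sigma\}$.

**Proof.** Put $\phi_t=\operatorname{dist}(s_t,Q)$ and let $z\in S$. By (6), convexity, and $w_t^Tf(z)\le0$,

$$\rho_t\phi_t=w_t^Ts_t\le u_t^T(x_t-z)-w_t^Ty_t .$$

Summing from $t=i$ to $N$ and using (11), we obtain

$$\|x_N-z\|^2+\|y_i\|^2+\sum_{t\ge i}\big(\|u_t\|^2+\|w_t\|^2+2\rho_t\phi_t\big)\le\|x_{i-1}-z\|^2. \tag{14}$$

The case $i=1$ gives (a), and also $\|u_1\|^2+2\sigma\phi_1\le a_0^2$.

For $t\ge2$, (6) and convexity give

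$$\rho_t(\phi_{t-1}-\phi_t)\ge w_t^T(s_{t-1}-s_t)=Lw_t^T\big(f(x_{t-1})-f(x_t)\big)-w_t^Tw_{t-1}\ge\|u_t\|^2-\rho_t\rho_{t-1}.$$

Multiply by $\sigma/\rho_t=2^{t-1}$ and sum. This gives $\sum_{t\ge2}2^{t-1}\|u_t\|^2\le\sigma\phi_1+2\sigma^2$, and (b) follows.

The first $N$ links of the chain of length $N+1$ form the chain of length $N$ for the map $f-w_{N+1}/L$. By (12) and (b), the end points for lengths $N$ and $N+1$ differ by at most

$$\|w_{N+1}\|+\|u_{N+1}\|\le(1+\sqrt3)\max\{\sigma,a_0\}\,2^{-N/2}.$$

Summing this geometric series proves (c).

For (d), take $z$ in (14) to be the point of $S$ nearest to $x_{i-1}$. Then

$$a_N^2+\|y_i\|^2+\|w_i\|^2+2\rho_i\phi_i\le a_{i-1}^2 . \tag{15}$$

Suppose $a_N>\eta$. By (15), every $a_i$ exceeds $\eta$. We show by induction that $a_i\le\rho_{i+1}$, which holds for $i=0$.

Let $a_{i-1}\le\rho_i$. If $\phi_i>0$, then $\rho_i\phi_i=w_i^Ts_i\le\|w_i\|\phi_i$ forces $\|w_i\|=\rho_i$, contrary to (15). Hence $s_i\in Q$, and so $Lr(x_i)\le\|y_i\|\le a_{i-1}$. The hypothesis now gives $a_i\le a_{i-1}/2\le\rho_{i+1}$. Thus $a_N\le2^{-N}\sigma$. □

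Lemma 2(d) requires $L$ to be large, while (12) is useful when $L$ is small. Since the right value depends on the system and on the perturbation, we use all powers of two in increasing order. Let $\Phi_j$ be the map $\Phi$ for $L=2^j$. It is nonexpansive and fixes every point of $S$.

**Lemma 3.** Let $f$ be consistent and admissible, let $x^*$ be the point of $S$ nearest to $x$, and put $a=\|x-x^*\|$. Let $R$ and $\sigma$ be positive, with $a\le R$ and $a\le\sigma\le8R$. Let $B$ be the ball of radius $16R$ about $x$, and put $\Lambda=\max_B\|\nabla f\|$.

(a) The limits

$$z^j=\lim_{i\to-\infty}\Phi_j\circ\Phi_{j-1}\circ\dots\circ\Phi_i(x),\qquad F_\sigma=\lim_{j\to\infty}z^j$$

exist. They satisfy $z^j=\Phi_j(z^{j-1})$, $\|z^j-x\|\le2^{j+2}\sigma\Lambda$, $\|z^j-x^*\|\le a$ and $F_\sigma\in S$.

(b) If $\omega$ is an error bound for $f$ on $B$, $\delta>0$ and $2^j\delta\ge2\omega(\delta)$, then $\|z^j-F_\sigma\|\le2\omega(\delta)$.

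(c) Let $\tilde f$ be admissible and satisfy (8). For $L=2^j$ and any $N$, the chains for $f$ and $\tilde f$ from $z^{j-1}$ have end points at most $30\cdot2^j\delta$ apart.

**Proof.** Let $D$ be the ball of radius $a$ about $x^*$. By Lemma 2(a), a chain for $f$ that starts in $D$ ends in $D$. For such a chain, Lemma 2(b) and the Cauchy–Schwarz inequality give

$$\|x_t-x_N\|^2\le\Big(\sum_{i>t}2^{i-1}\|u_i\|^2\Big)\Big(\sum_{i>t}2^{1-i}\Big)\le3\sigma^22^{1-t}. \tag{16}$$

Its points therefore lie within $2a+\sqrt3\sigma\le16R$ of $x$, that is, in $B$.

(a) By (10), $\|\Phi_i(x)-x\|\le2^{i+1}\sigma\Lambda$. The maps are nonexpansive, so inserting one more factor $\Phi_i$ at the start of the composition changes its value by at most this amount. This proves the assertions about $z^j$.

Every $z^k$ with $k\ge j$ lies within $\operatorname{dist}(z^j,S)$ of the point of $S$ nearest to $z^j$. Hence

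$$\|z^k-z^j\|\le2\operatorname{dist}(z^j,S)\qquad(k\ge j). \tag{17}$$

For each $\eta>0$, compactness gives $\operatorname{dist}(y,S)\le\max\{\eta,\frac L2r(y)\}$ on $B$ for all large $L$. Lemma 2(d) then shows that $\operatorname{dist}(z^j,S)\to0$. By (17), $z^j$ converges to a point of $S$.

(b) By (7), Lemma 2(d) applies with $L=2^j$ and $\eta=\omega(\delta)$. Thus $\operatorname{dist}(z^j,S)\le\omega(\delta)$, and (17) gives the claim.

(c) Put $\lambda=\max_B\|\nabla\psi\|$. Since $x_N\in D$, we have $\|\psi(x_N)\|\le\|\psi(x)\|+2R\lambda$. By (16) the first sum in (12) is at most $6\sigma^2\lambda^2$. The second is at most $\sum_t(2\rho_t\lambda)^2\le\frac{16}3\sigma^2\lambda^2$. Therefore

$$\|\tilde x_N-x_N\|\le L\big(\|\psi(x)\|+2R\lambda+\sqrt{12}\,\sigma\lambda\big)\le30L\delta .\qquad\square$$

Since $R$ may be taken large, $F_\sigma$ is defined for every positive $\sigma\ge a$. It remains to choose $\sigma$ without introducing a discontinuity.

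**Definition 1.** Let $a=\operatorname{dist}(x,S)$. For $\tau>0$ with $\tau\ge2a$, write $\tau=(1+\theta)2^k$ with $k$ an integer and $0\le\theta<1$, and put

$$F(\tau)=(1-\theta)F_{2^k}+\theta F_{2^{k+1}} .$$

If $a=0$, put also $F(0)=x$. Define $p(x,f):=F(4a)$.

By Lemma 3(a), $F(\tau)$ lies in $S$ and within $a$ of $x^*$. Moreover $\|F_{2^{k+1}}-F_{2^k}\|\le2a\le2\cdot2^k$, so

$$\|F(\tau)-F(\tau')\|\le2|\tau-\tau'|\qquad(\tau,\tau'\ge2a). \tag{18}$$

**Proof of Theorem 1.** (i) The first inequality holds because $x$ and $p(x,f)$ both lie within $a$ of $x^*$. For the second, let primes refer to $x'$ and assume $a\le a'$. The case $a'=0$ is trivial. Otherwise, nonexpansiveness of the maps $\Phi_j$ gives $\|F(4a')-F'(4a')\|\le\|x-x'\|$. By (18),

$$\|F(4a)-F(4a')\|\le8(a'-a)\le8\|x-x'\| .$$

(ii) By symmetry we may assume $a\le\tilde a=R$. The case $R=0$ is trivial, so let $R>0$. Then $\eta:=\omega(\delta)$ is positive, since otherwise (7) would make $\omega$ vanish identically. Choose $j$ with $2\eta\le2^j\delta<4\eta$.

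Let $\sigma$ be either of the powers of two used to define $F(4R)$ and $\tilde F(4R)$. It lies in $[2R,8R]$. By nonexpansiveness and Lemma 3(c),

$$\|\tilde z^i-z^i\|\le\|\tilde z^{i-1}-z^{i-1}\|+\|\tilde\Phi_i(z^{i-1})-\Phi_i(z^{i-1})\|\le\|\tilde z^{i-1}-z^{i-1}\|+30\cdot2^i\delta .$$

Both sequences tend to $x$ as $i\to-\infty$. Hence $\|\tilde z^j-z^j\|\le60\cdot2^j\delta<240\eta$. Lemma 3(b), applied to both systems, gives $\|\tilde F_\sigma-F_\sigma\|\le244\eta$. Consequently $\|\tilde F(4R)-F(4R)\|\le244\eta$.

Finally, $\tilde r(x^*)\le\|\psi(x^*)\|\le\delta$, so $R\le a+\eta$. By (18), $\|F(4R)-F(4a)\|\le8\eta$. Adding the two estimates proves (9). □

For system (3), the solution $p(G,c)$ of the introduction is $p(0,f)$ with $f(y)=Gy-c$.

**Remark 2.** If (3) has no inequalities, then $p(C,d)=C^+d$. Indeed, every step $u_t$ lies in the row space of $C$, and $C^+d$ is the only solution in that space.

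**Corollary 1.** Any two consistent systems (3) of the same format satisfy (5). Write $p$ and $\tilde p$ for their assigned solutions, and label them so that $\mu\ge\tilde\mu$. If $((-b)_+,d)\ne0$, then

$$\frac{\|\tilde p-p\|}{\max\{\|p\|,\|\tilde p\|\}}\le252\,\mu\|G\|\left(\frac{\|\tilde G-G\|}{\|G\|}+\frac{\|\tilde c-c\|}{\|(-b)_+,d\|}\right). \tag{19}$$

**Proof.** For (5), apply Theorem 1 with $x=0$ and $\omega(t)=\max\{\mu,\tilde\mu\}\,t$. For (19), divide by $R$ and use $R\le\max\{\|p\|,\|\tilde p\|\}$ and $\|(-b)_+,d\|=r(0)\le\|G\|R$. □

The number $\mu\|G\|$ is at most the Euclidean condition number of [10].

**Remark 3.** Up to the constant, (9) is sharp for every consistent system $f(y)=Ay-b\le0$ and every $\delta>0$. Let

$$e(t)=\sup\{\operatorname{dist}(y,S)\mid r(y)\le t\}.$$

Convexity of $r$ makes $e(t)/t$ nonincreasing. Take $x$ with $r(x)\le\delta$, and let $\tilde f=f-f(x)_+$. Then $\omega(t)=e(t+\delta)$ is an error bound for both systems, and $\omega(\delta)\le2e(\delta)$. Since $x\in\tilde S$, any rule that leaves solutions fixed gives values for $f$ and $\tilde f$ that differ by at least $\operatorname{dist}(x,S)$. This can be made arbitrarily close to $e(\delta)$.

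As in (2), the constants of both systems must appear in (5). The equations $x_1=1$, $0\cdot x_2=0$ have $\mu=1$, whereas the nearby equations $x_1=1$, $\alpha x_2=\pm\alpha$, with $\alpha>0$ small, have the unique solutions $(1,\pm1)$. When the size of the perturbation is known, however, every assumption on the perturbed system can be dropped.

**Theorem 2.** There is a polynomial-time algorithm with the following property. Its input is a rational system $(\tilde G,\tilde c)$ of the form (3), possibly inconsistent, a rational point $x$, and positive rationals $\delta_0,\delta_1,\varepsilon$. Its output is a rational point $v$. Let $f(y)=Gy-c$ be any consistent real system of the same format with

$$\|(\tilde Gx-\tilde c)-(Gx-c)\|\le\delta_0,\qquad\|\tilde G-G\|\le\delta_1 .$$

Put $a=\operatorname{dist}(x,S)$, and let $\omega$ be any error bound for $f$ on the ball of radius $16a$ about $x$. Then

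$$\|v-p(x,f)\|\le1000\,\big(\omega(\delta_0+\delta_1a)+\varepsilon\big). \tag{20}$$

In particular this holds with $\omega(t)=\mu t$.

**Proof.** The algorithm has three steps.

*Step 1.* Compute a rational $\hat a\in[\bar a-\varepsilon,\bar a]$, where

$$\bar a=\min_{y,t}\{t\mid\|y-x\|\le t,\ \tilde r(y)\le\delta_0+\delta_1t\}. \tag{21}$$

If $\hat a\le\varepsilon$, return $x$. Otherwise put $\hat\delta=\delta_0+\delta_1\hat a$. Let $I$ be the largest integer with $2^{I+1}\hat\delta\le\varepsilon$, and $J$ the smallest with $2^J\hat\delta\ge\hat a$.

*Step 2.* Write $4\hat a=(1+\theta)2^k$ as in Definition 1, and do the following for $\sigma=2^k$ and $\sigma=2^{k+1}$. Choose an integer $I_0\le I$, and then $N$ and $\varepsilon_0>0$, so that

$$2^{I_0+1}\sigma(\|\tilde G\|+\delta_1)+(J-I_0+1)\big(\varepsilon_0+10\sigma2^{-N/2}\big)\le2^I\hat\delta . \tag{22}$$

Set $\zeta^{I_0-1}=x$. For $j=I_0,\dots,J$, compute $\zeta^j$ within $\varepsilon_0$ of the end point of the chain of length $N$ for $\tilde f$ from $\zeta^{j-1}$, with $L=2^j$. Let $v_\sigma=\zeta^j$ for the least $j\in[I,J]$ such that

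$$\|\zeta^j-\zeta^i\|\le128\cdot2^i\hat\delta\quad\text{for all }i\in[j,J]. \tag{23}$$

*Step 3.* Form $(1-\theta)v_{2^k}+\theta v_{2^{k+1}}$. Return this point if it lies within $8\hat a$ of $x$, and return $x$ otherwise.

*Accuracy.* Put $\delta=\delta_0+\delta_1a$ and $\eta=\omega(\delta)+\varepsilon$. The pair $(x^*,a)$ is feasible in (21), so $\bar a\le a$. A minimizer $y$ of (21) has $r(y)\le2\delta$, so $\operatorname{dist}(y,S)\le2\eta$ by (7). Hence

$$a-3\eta\le\hat a\le a .$$

The output always lies within $8a$ of $x$, and thus within $10a$ of $p(x,f)$. This proves (20) when $a\le100\eta$.

Now let $a>100\eta$. Then $\hat a\ge0.97a>\varepsilon$, $\ 0.97\delta\le\hat\delta\le\delta$, and $a\le\sigma\le8a$. Apply Lemma 3 to $f$ with $R=a$. Lemmas 1(a), 3(c) and 2(c) give

$$\|\zeta^j-z^j\|\le\varepsilon_0+\|\zeta^{j-1}-z^{j-1}\|+30\cdot2^j\delta+10\sigma2^{-N/2}.$$

By Lemma 3(a), the initial difference is at most the first term of (22). Summation yields $\|\zeta^j-z^j\|\le61\cdot2^j\delta$ for $I\le j\le J$.

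Define $j^*$ by $2\eta\le2^{j^*}\delta<4\eta$. It lies in $[I,J]$, because $2^I\delta\le\varepsilon$ and $2^J\delta\ge\hat a>4\eta$. By Lemma 3(b),

$$\|\zeta^j-F_\sigma\|\le62\cdot2^j\delta\qquad(j^*\le j\le J).$$

Since $124\delta\le128\hat\delta$, the index $j^*$ satisfies (23). The chosen index is therefore at most $j^*$, and (23) with $i=j^*$ gives

$$\|v_\sigma-F_\sigma\|\le(128+62)\,2^{j^*}\delta<760\eta .$$

By (18), $\|F(4\hat a)-F(4a)\|\le24\eta$. So the point formed in Step 3 lies within $784\eta$ of $p(x,f)$. If it is farther than $8\hat a\ge4a$ from $x$, its error exceeds $2a$, and replacing it by $x$ only reduces the error. This proves (20).

*Running time.* We have $\varepsilon<\hat a\le\tilde r(x)/\delta_1$ whenever Step 2 is reached. Thus $|I|$, $|J|$, $|k|$, $|I_0|$, $N$ and $\log(1/\varepsilon_0)$ can all be bounded by a polynomial in the input length. A chain moves its starting point by at most $2^{j+1}\sigma\|\tilde G\|$, so the $\zeta^j$ can be rounded to polynomial length.

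For an affine system, the $x_t$ and $s_t$ in (10) are affine functions of $w$. Consider on $\prod W_t$ the function

$$\Gamma(w)=\sum_t\big(\rho_t\operatorname{dist}(s_t,Q)-w_t^Ts_t\big).$$

By (6) it is nonnegative there, and it vanishes exactly at the multipliers $w^*$ of the chain. By (11),

$$-\sum_tw_t^Ts_t=\tfrac12\Big(\|x_N-x_0\|^2+\|y_1\|^2+\sum_t\big(\|u_t\|^2+\|w_t\|^2\big)\Big)-L\,y_1^T\tilde f(x_0).$$

Hence $\Gamma$ is strongly convex, and $\Gamma(w)\ge\frac12\|w-w^*\|^2$ on $\prod W_t$.

The ellipsoid method minimizes a computable convex function, to any prescribed accuracy in polynomial time, over a convex body with a membership test and known inscribed and circumscribed balls [5, Theorem 4.3.13]. The set $\prod W_t$ has such balls, of polynomial bit length. So does the feasible set of (21), after we impose $t\le t_0+1$ for a rational $t_0\ge1+\tilde r(x)/\delta_1$; an inscribed ball is centered at $(x,t_0)$. All the Lipschitz constants involved have polynomial bit length, so a nearly feasible output suffices. This computes $\hat a$ and each $\zeta^j$ in polynomial time. □

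**Corollary 2.** Given a consistent rational system (3), a rational $x$ and a rational $\varepsilon>0$, one can compute in polynomial time an exact rational solution within $\varepsilon$ of $p(x,f)$.

**Proof.** The vertex formula of [10] and Cramer's rule bound $\mu$, and hence $a\le\mu r(x)$, by a computable number of polynomial bit length. Apply Theorem 2 to the exact data, with tolerances small enough that the right side of (20) is at most $\varepsilon$. Then project the output on $S$. This is a convex quadratic program, which can be solved exactly in polynomial time [7]. The projection does not increase the distance to $p(x,f)$. □

## 3. A Stable Solution of a Linear Program

We turn to the linear program

$$\text{Minimize}\ \{g^Tz\mid Hz\ge h,\ z\ge0\}. \tag{24}$$

As in [10], a pair $x=(z,s)$ solves (24) and its dual if and only if

$$Kx\le\begin{pmatrix}q\\0\\0\end{pmatrix},\qquad\text{where}\quad K=\begin{pmatrix}-M\\-I\\q^T\end{pmatrix},\quad M=\begin{pmatrix}0&-H^T\\H&0\end{pmatrix},\quad q=\begin{pmatrix}g\\-h\end{pmatrix}. \tag{25}$$

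For a solvable program, let $p$ be the solution assigned to (25) from the origin, and let $\mu$ be the Hoffman constant of (25). The number $\nu=\mu\|K\|$ is at most the Euclidean condition number of the program as defined in [10]. Because $q$ enters $K$, even a change in $h$ alone perturbs the matrix of (25). A result about right-hand sides would therefore not be enough here.

**Theorem 3.** Let two programs (24) of the same size be solvable, and label them so that $\mu\ge\tilde\mu$. Put $P=\max\{\|p\|,\|\tilde p\|\}$. Then

$$\|\tilde p-p\|\le252\,\mu\,\Big(\|\tilde q-q\|+P\big(\|\tilde H-H\|+\|\tilde q-q\|\big)\Big). \tag{26}$$

If $(-q)_+\ne0$, then also

$$\frac{\|\tilde p-p\|}{P}\le252\,\nu\left(\frac{\|\tilde H-H\|+\|\tilde q-q\|}{\|K\|}+\frac{\|\tilde q-q\|}{\|(-q)_+\|}\right). \tag{27}$$

For rational data and rational $\varepsilon>0$, an exactly optimal rational pair within $\varepsilon$ of $p$ can be computed in polynomial time.

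**Proof.** We have $\|\tilde M-M\|=\|\tilde H-H\|$, and hence $\|\tilde K-K\|\le\|\tilde H-H\|+\|\tilde q-q\|$. Apply Corollaries 1 and 2 to (25). □

**Theorem 4.** (Linear programs with inexact data) Let (24) be solvable. Suppose we are given only rational $\tilde H$ and $\tilde q$, and positive rationals $\delta_H,\delta_q,\varepsilon$, with $\|\tilde H-H\|\le\delta_H$ and $\|\tilde q-q\|\le\delta_q$. Then one can compute in polynomial time a point $v$ with

$$\|v-p\|\le1000\,\Big(\mu\big(\delta_q+\|p\|(\delta_H+\delta_q)\big)+\varepsilon\Big). \tag{28}$$

The perturbed program may be infeasible or unbounded.

**Proof.** Apply Theorem 2 to (25) with $x=0$, $\delta_0=\delta_q$ and $\delta_1=\delta_H+\delta_q$, and use $a\le\|p\|$. □

Mangasarian [10] observed that (25) is never strongly stable. Theorems 3 and 4 require neither strong stability, nor uniqueness, nor nondegeneracy.

Both theorems fail, for every choice of constant, if $p$ is replaced by the optimal pair of least norm. For $0<\alpha\le1$ take

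$$g=0,\qquad H=\begin{pmatrix}1&\alpha\\1&-\alpha\end{pmatrix},\qquad h=\begin{pmatrix}1\\1\end{pmatrix},\qquad\tilde h=\begin{pmatrix}1+\alpha^2\\1-\alpha^2\end{pmatrix}.$$

For either program the optimal pairs are $(z,0)$ with $z$ feasible. If $(z,s)$ has residual $r$ in (25), then $z+r(2,1)$ is feasible. Also $s_1+s_2\le r$ and $\|(-s)_+\|\le r$, so $\|s\|\le4r$. Thus $\mu$ and $\tilde\mu$ are at most $5$.

The primal solutions of least norm are $(1,0)$ and $(1,\alpha)$. They are $\alpha$ apart, although the data differ by only $\sqrt2\,\alpha^2$. By (26), the solutions assigned by Definition 1 differ by $O(\alpha^2)$.
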